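\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\one}{\bm{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\risk}{\mathfrak{R}_n}
\newcommand{\risksc}{\mathfrak{R}_n^{\mathrm{score}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

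\begin{document}

\title[Variable Screening with Alternating Paths]{When Ranking Subsets by a Dependence Measure Is Suboptimal: Variable Screening with Alternating Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model-free variable screening usually scores each subset of covariates, by an estimated Sobol' index, another dependence measure or cross-validation, and keeps the best one. We determine when this principle is optimal, in the following model. The response is bounded and its conditional mean is an $s$-H\"older function of $k$ out of $d$ covariates, where $k$ and $s$ are fixed and known and $2k\le d\le n^{O(1)}$. The law of the covariates is unknown, and is restricted only by having $k$-dimensional marginal densities between $1/B$ and $B$, for a large constant $B$. The loss is the explained variance missed by the $k$ selected covariates. For $k\le 4s$, a score attains the minimax exponent. For $k>4s$, the best rate among all rules that score each subset from its own columns and the response is $n^{-2s/k+o(1)}$, and a new rule, which compares two subsets along alternating paths in their neighbor graphs, is polynomially faster. If $k>4s$ and $s\le1$, the new rule attains the exact minimax rate, which is $(\log d/n^4)^{2s/(4s+3k)}$. For $1<s<k/4$ our upper and lower bounds on the minimax rate do not match.
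\end{abstract}

\maketitle

\section{Introduction}

The aim of variable screening is to find a few covariates that carry everything $\bX=(X_1,\ldots,X_d)$ says about the mean of a response $Y$. A set $S\subseteq[d]$ is \emph{sufficient} if $\E[Y\mid\bX]=\E[Y\mid\bX_S]$ almost surely. The sufficient sets are the maximizers of
\[
V(S)=\E\big[\E[Y\mid\bX_S]^2\big],
\]
which is, up to centering and scaling, the Sobol' index of $\bX_S$. This suggests a recipe: estimate $V(S)$, or some other measure of the dependence of $Y$ on $\bX_S$, and search for a set with a large estimate. Chatterjee, Niu and Bhattacharya \cite{CNB} follow it with a nearest neighbor estimate of $V(S)$. They show that forward search finds a sufficient set with high probability, provided every insufficient set can be improved by a fixed amount by adding one variable. The procedures of \cite{AC,HDS} follow the same recipe with other measures, and so does selection by cross-validation or by an information criterion.

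Two questions remain. How weak can the signal be, when the covariates are dependent and their law is unknown? And is anything lost by following the recipe? The evidence from simpler models suggests that nothing is lost. Best subset selection is optimal in linear regression with dependent covariates \cite{GA}, and checking each subset separately is optimal for noiseless Boolean functions \cite{BHK}. In the nonparametric white noise model, estimated quadratic functionals give the optimal separation rates \cite{CD}.

We show that in nonparametric regression with an unknown dependent design the recipe can lose a power of $n$, whichever measure and estimator are used. The reason is that a score for $S$ can see which observations are neighbors in $\bX_S$, but not how these neighborhoods interlock with those of a competing set.

\subsection{Summary of Results}

Suppose $|Y|\le1$, the regression function is an $s$-H\"older function of $k$ covariates, and all $k$-dimensional marginal densities lie between $1/B$ and $B$, for a large constant $B$. Let $k$ and $s$ be fixed and known, and let $2k\le d\le n^{O(1)}$. A rule selects $k$ covariates $\hat S$, and its risk is the expectation of $V([d])-V(\hat S)$. A \emph{score rule} maximizes over $S$ an arbitrary statistic of the sample of $(\bX_S,Y)$.

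\begin{itemize}
\item If $k\le4s$, a score rule attains the minimax rate, up to a logarithmic factor when $k=4s$ (Theorems \ref{thm:score} and \ref{thm:lower}).

\item If $k>4s$, the best rate of a score rule is $n^{-2s/k+o(1)}$ (Theorems \ref{thm:score} and \ref{thm:barrier}).

\item If $k>4s$, a rule based on alternating paths beats every score rule by a power of $n$ in worst-case risk (Theorem \ref{thm:path}). Hence, for every $s>0$, score rules attain the minimax exponent if and only if $k\le4s$.

\item If $k>4s$ and $s\le1$, the minimax rate is $(\log d/n^4)^{2s/(4s+3k)}$, and the new rule attains it without sample splitting (Corollary \ref{cor:main}). We do not determine the minimax exponent for $1<s<k/4$.
\end{itemize}

For Lipschitz regression functions the separation begins at $k=5$. From there on, the number of observations needed for risk $\delta$ is of order $\delta^{-(3k+4)/8}(\log d)^{1/4}$, while score rules need $\delta^{-k/2+o(1)}$.

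\section{Sufficient Sets and Score Rules}

\subsection{The Selection Problem}

We observe i.i.d.\ copies $(\bX_i,Y_i)$, $1\le i\le n$, of $(\bX,Y)\in[0,1]^d\times[-1,1]$. Let $\cS$ be the family of subsets of $[d]$ of size $k$, and write $m(\bX)=\E[Y\mid\bX]$. Fix $s>0$ and put $\ell=\lceil s\rceil-1$.

\begin{assumption}\label{as:design}
For every $S\in\cS$, the vector $\bX_S$ has a density on $[0,1]^k$ with values in $[1/B,B]$.
\end{assumption}

\begin{assumption}\label{as:smooth}
There is $S^*\in\cS$ with $m(\bX)=g(\bX_{S^*})$, where $g$ is $\ell$ times continuously differentiable and its partial derivatives of order $\ell$ are $(s-\ell)$-H\"older with constant $H$.
\end{assumption}

Let $\cP$ be the class of laws satisfying both assumptions. Neither the marginal densities nor the conditional variance of $Y$ need be continuous. Marginals of dimension above $k$ are unrestricted, so one group of covariates may be a close proxy for another. The \emph{regret} of $S$ is
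\begin{equation}\label{eq:regret}
R(S)=V([d])-V(S)=\E\big[\Var[m(\bX)\mid\bX_S]\big]\in[0,1],
\end{equation}
and it vanishes exactly when $S$ is sufficient. The minimax risk is
\[
\risk=\inf_{\hat S}\sup_{P\in\cP}\E_P[R(\hat S)],
\]
where the infimum is over all, possibly randomized, rules with values in $\cS$.

The following conventions are in force in all statements. The numbers $k\ge1$, $s,H,A>0$ and $B\ge B_0(k)$ are fixed, where $B_0(k)$ is the constant of Lemma \ref{lm:design}. The dimension satisfies $2k\le d\le n^A$, and $n$ is sufficiently large. Constants, including those in $\lesssim$ and $\asymp$, may depend on $(k,s,H,A,B)$.

\subsection{Score Rules}

\begin{definition}\label{def:score}
A \emph{score rule} selects $\hat S\in\arg\max_{S\in\cS}\Psi_S$, where each $\Psi_S$ is a real measurable function of $(\bX_{i,S},Y_i)_{i\le n}$ and of a common random seed independent of the data. Ties are broken by an ordering of $\cS$ that depends only on the seed. We write $\risksc$ for the minimax risk over score rules.
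\end{definition}

The function $\Psi_S$ may vary with $S$ and $n$, and need not estimate anything. Examples are the nearest neighbor statistics of \cite{CNB,AC,HDS}, distance correlation, a penalized or marginal likelihood for the regression of $Y$ on $\bX_S$, and minus the cross-validated error of any learning algorithm trained on $\bX_S$.

\subsection{Connections to Other Selection and Testing Problems}

The closest minimax theory is that of Comminges and Dalalyan \cite{CD}, for white noise and for regression with a known design. Our rate for $k<4s$ is the analogue of their separation rate. The value $k=4s$ is the familiar boundary for root-$n$ estimation of quadratic functionals \cite{RLTV}.

Lavergne and Vuong \cite{LV96} compare two non-nested sets of regressors through their residual variances, which are scores. The alternative of checking one model with the predictions of its rival goes back to Davidson and MacKinnon \cite{DM}; see \cite{LL} for nonparametric encompassing tests. A fourth-order $U$-statistic for nested hypotheses appears in \cite{LV00}. Canonne, Diakonikolas, Kane and Stewart \cite{CDKS} found that discrete conditional independence testing is governed by groups of four colliding observations, and proved lower bounds by matching three moments; see \cite{NBW} for continuous conditioning variables. We use both of these ideas. A direct application to two disjoint sets $S$ and $T$ would look for neighbors in $\bX_{S\cup T}$, in dimension $2k$. Alternating paths only need neighbors in dimension $k$.

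\section{The Limits of Score Rules}\label{sec:score}

We first give a score that is essentially the best possible. For an integer $q$, divide $[0,1]^k$ into $N=q^k$ congruent cubes, called \emph{cells}. Let $P_S$ be the hat matrix of the least squares regression on functions of $\bX_S$ that are polynomials of degree at most $\ell$ on each cell, and let $Q_S=I-P_S$. If the equations $\sum_j(Q_S)_{ij}^2w_j=1$, $1\le i\le n$, have a unique solution, set
\begin{equation}\label{eq:score}
K_S=Q_S\,\mathrm{diag}(w)\,Q_S,\qquad \Psi_S=\bY^\top(I-K_S)\bY,
\end{equation}
where $\bY=(Y_1,\ldots,Y_n)^\top$. Otherwise set $\Psi_S=0$. The weights are borrowed from heteroskedasticity-robust variance estimation \cite{CJN}. They make the diagonal of $I-K_S$ vanish.

\begin{theorem}\label{thm:score}
Suppose Assumptions \ref{as:design} and \ref{as:smooth} hold and $q^k\le n/(\log n)^2$. The rule that maximizes \eqref{eq:score} satisfies
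\[
\E[R(\hat S)]\lesssim q^{-2s}+\frac{\sqrt{q^k\log d}+\log d}{n}.
\]
Consequently $\risksc\lesssim(\log d/n^2)^{2s/(4s+k)}$ if $k<4s$, and $\risksc\lesssim((\log n)^2/n)^{2s/k}$ if $k\ge4s$.
\end{theorem}

The proof is in Appendix \ref{ap:score}. The next theorem shows that no score improves the exponent $2s/k$.

\begin{theorem}\label{thm:barrier}
Suppose $k>4s$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For every score rule $\hat S$ there is a law in $\cP$, with $Y\in\{-1,1\}$, under which
\[
\min_{S\in\cS,\,S\ne S^*}R(S)\ge c_\varepsilon\, n^{-2s/k-\varepsilon}\qquad\text{and}\qquad\P(\hat S\ne S^*)\ge\tfrac1{12}.
\]
\end{theorem}

This does not follow from a lower bound for estimating $V(S)$. Scores are computed from the same responses, so their errors may cancel in a comparison. Such cancellation is the reason that Theorem \ref{thm:score} gives rates faster than $n^{-1/2}$ when $k<4s$. The proof, in Appendix \ref{ap:barrier}, has three steps.
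\begin{itemize}
\item[(1)] We construct a sufficient group of covariates and a proxy group, such that the data from either group alone do not reveal which role it plays.
\item[(2)] We show that, given the information they share, the data from the two groups have small maximal correlation. This rules out cancellation.
\item[(3)] We compare the conditional medians of the two scores.
\end{itemize}

\begin{remark}
Theorem \ref{thm:barrier} concerns the exact maximizer of a score over $\cS$. The forward searches in \cite{CNB,AC,HDS} are computational substitutes for such a maximization. They need further assumptions, may return larger sets, and are not themselves covered by Definition \ref{def:score}.
\end{remark}

\section{Variable Screening using Alternating Paths}\label{sec:path}

Throughout this section $k>4s$. We now use many more cells than observations. Write $i\sim_Sj$ if $\bX_{i,S}$ and $\bX_{j,S}$ lie in the same cell. Such pairs are much closer than typical nearest neighbors.

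If $j\sim_Sl$, then $(Y_j-Y_l)^2$ reflects the part of $m$ that $S$ fails to explain. It also contains the noise variance, weighted by the unknown density of $\bX_S$, so it cannot be compared across sets. We remove the noise by letting a rival set $T$ supply stand-ins for $Y_j$ and $Y_l$. An \emph{alternating path} for $(S,T)$ is a tuple of distinct indices $(i,j,l,r)$ with
\[
i\sim_Tj,\qquad j\sim_Sl,\qquad l\sim_Tr.
\]
With $(n)_4=n(n-1)(n-2)(n-3)$, the statistic for $s\le1$ is
\begin{equation}\label{eq:W0}
W(S,T)=\frac{N^3}{(n)_4}\sum_{\text{paths}}(Y_j-Y_l)(Y_i-Y_r).
\end{equation}

For $s>1$ we also remove local trends. Split the data into three equal parts, and let $n$ denote the size of one part. From part $a\in\{1,2\}$ compute a pilot fit $\hat g^a_S$, by least squares on piecewise polynomials of degree at most $\ell$, on the coarse grid with $q_0=\lfloor(n/(\log n)^2)^{1/k}\rfloor$ cells per side. The fit is set to zero on coarse cells that are not regular in the sense of Lemma \ref{lm:gram}. On the third part, define
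\begin{align}
D^a_S(i,j)&=\{Y_i-\hat g^a_S(\bX_{i,S})\}-\{Y_j-\hat g^a_S(\bX_{j,S})\},\nonumber\\
W(S,T)&=\frac{N^3}{(n)_4}\sum_{\text{paths}}D^1_S(j,l)\,\big\{D^2_T(i,j)+D^2_S(j,l)+D^2_T(l,r)\big\}.\label{eq:W}
\end{align}
The responses $Y_j$ and $Y_l$ cancel from the last factor, and \eqref{eq:W0} is the case of zero pilots. Two independent pilots are used as in \cite{NR}. Correcting close pairs by a coarse polynomial fit is an idea we know from the two-scale variance estimator of Dobriban, Mukherjee, Robins and Wang; see \cite{AL} for that problem.

The \emph{path rule} selects the set against which the strongest net evidence is smallest:
\begin{equation}\label{eq:rule}
\Delta(S,T)=W(S,T)-W(T,S),\qquad \hat S\in\arg\min_{S\in\cS}\max_{T\in\cS}\Delta(S,T).
\end{equation}
The mean of $\Delta(S,T)$ involves unknown density weights and is not a difference of Sobol' indices. The following one-sided bound is all that is needed.

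\begin{proposition}\label{pp:mean}
Suppose Assumptions \ref{as:design} and \ref{as:smooth} hold and $k>4s$. If $s\le1$, let $b_n=q^{-s}$. If $s>1$, let $q$ be a multiple of $q_0$ and $b_n=q_0^{1-s}/q$. Then, for all $S\in\cS$,
\[
\E[\Delta(S,S^*)]\ge B^{-3}R(S)-Cb_n^2.
\]
\end{proposition}

\begin{theorem}\label{thm:path}
Suppose Assumptions \ref{as:design} and \ref{as:smooth} hold and $k>4s$. Let $\hat S$ be the path rule.
\begin{enumerate}
\item[(1)] If $s\le1$ and $q\asymp(n^4/\log d)^{1/(4s+3k)}$, then
\[
\E[R(\hat S)]\lesssim\Big(\frac{\log d}{n^4}\Big)^{\frac{2s}{4s+3k}}.
\]
\item[(2)] If $s>1$ and $q\asymp(n^4q_0^{4(1-s)}/\log d)^{1/(4+3k)}$ is a multiple of $q_0$, then
\[
\E[R(\hat S)]\lesssim n^{-\frac{2+6s}{4+3k}}(\log n)^C.
\]
\end{enumerate}
\end{theorem}

Both results are proved in Appendix \ref{ap:path}. Each of the exponents $8s/(4s+3k)$ and $(2+6s)/(4+3k)$ exceeds $2s/k$ exactly when $k>4s$.

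\begin{remark}
For these choices of $q$, the expected number of neighboring pairs and alternating paths is $o(n)$. Thus $W(S,T)$ can be computed in expected time $O(n\log n)$ by sorting the observations into cells. The search in \eqref{eq:rule} is exhaustive and involves at most $d^{2k}$ comparisons.
\end{remark}

\section{Minimax Optimality}

The following lower bound applies to all rules. It is proved in Appendix \ref{ap:lower}.

\begin{theorem}\label{thm:lower}
Let
\[
\delta_n=\begin{cases}(\log d/n^2)^{2s/(4s+k)}&\text{if }k\le4s,\\ (\log d/n^4)^{2s/(4s+3k)}&\text{if }k>4s.\end{cases}
\]
For every rule $\hat S$ there is a law in $\cP$, with $Y\in\{-1,1\}$, under which $R(S)\ge c\delta_n$ for all $S\in\cS\setminus\{S^*\}$ and $\P(\hat S\ne S^*)\ge1/5$.
\end{theorem}

Combining the four theorems gives the main result.

\begin{corollary}\label{cor:main}
Over the class $\cP$, with $B\ge B_0(k)$ and $2k\le d\le n^A$, the following hold.
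\begin{enumerate}
\item[(1)] If $k<4s$, then $\risk\asymp\risksc\asymp\delta_n$. If $k=4s$, both risks are $n^{-1/2+o(1)}$.
\item[(2)] If $k>4s$, then $\risksc=n^{-2s/k+o(1)}$, and $\risksc/\risk\ge n^c$ for some $c>0$.
\item[(3)] If $k>4s$ and $s\le1$, then $\risk\asymp(\log d/n^4)^{2s/(4s+3k)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The same rates govern exact recovery. If $R(S)\ge\delta$ for all $S\ne S^*$, then $\P(\hat S\ne S^*)\le\E[R(\hat S)]/\delta$. Conversely, Theorems \ref{thm:barrier} and \ref{thm:lower} are stated for laws with such a margin.
\end{remark}

\begin{remark}
Two questions are left open. For $1<s<k/4$ we only show that the minimax exponent lies between $(2+6s)/(4+3k)$ and $8s/(4s+3k)$. Also, the designs in our lower bounds for $k>4s$ have singular joint laws, as Assumption \ref{as:design} permits. The rates may be different if the joint density of all $d$ covariates is bounded above and below.
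\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:score}}\label{ap:score}

We use Hoeffding's inequality and the Hanson--Wright inequality \cite{RV} in the following form. Suppose $\bm\zeta$ has independent centered coordinates bounded by $2$, $\bm v$ is a fixed vector, and $F$ is a fixed matrix with zero diagonal. Then, with probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:HW}
|\bm v^\top\bm\zeta|\lesssim\sqrt t\,\|\bm v\|,\qquad|\bm\zeta^\top F\bm\zeta|\lesssim\sqrt t\,\|F\|_{\mathrm F}+t\|F\|_{\mathrm{op}}.
\end{equation}

By Lemma \ref{lm:gram}, we may restrict attention to the event that all cells are regular, at a cost of $n^{-2}$ in risk. When the cells of $S$ are regular, $(P_S)_{ii}\le\varpi:=CN/n=o(1)$. The entrywise square of $Q_S$ has diagonal entries $(1-(P_S)_{ii})^2$ and off-diagonal row sums at most $(P_S)_{ii}$. It is therefore within $3\varpi$ of the identity in the $\ell_\infty$ operator norm. So $w$ exists, is unique, and satisfies $|w_i-1|\le6\varpi\le1/2$. It follows that $K_S$ has unit diagonal, and
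\[
\tfrac12Q_S\preceq K_S\preceq\tfrac32Q_S,\qquad\|I-K_S\|_{\mathrm{op}}\le1,\qquad\|I-K_S\|_{\mathrm F}\le\|P_S\|_{\mathrm F}+6\varpi\sqrt n\lesssim\sqrt N.
\]

Write $\bm m=(m(\bX_i))_{i\le n}$ and $\bm e=\bY-\bm m$. Then
\[
\Psi_S=\|\bm m\|^2+2\bm m^\top\bm e-\bm m^\top K_S\bm m-2\bm e^\top K_S\bm m+\bm e^\top(I-K_S)\bm e.
\]
The first two terms do not depend on $S$. Apply \eqref{eq:HW} to the last two, conditionally on the covariates, for all $S\in\cS$. Taylor's theorem gives $\|Q_{S^*}\bm m\|^2\lesssim nq^{-2s}$. Since $\|K_S\bm m\|\le\frac32\|Q_S\bm m\|$ and $\Psi_{\hat S}\ge\Psi_{S^*}$, outside an event of probability $4d^ke^{-t}$ we obtain
\begin{equation}\label{eq:emp}
\|Q_{\hat S}\bm m\|^2\lesssim nq^{-2s}+\sqrt{tN}+t.
\end{equation}

It remains to compare $\|Q_S\bm m\|^2$ with $nR(S)$. Fix $S$ and write $\bm m=\bm m_S+\bm\zeta$, where $\bm m_S$ has coordinates $\E[Y_i\mid\bX_{i,S}]$. Then
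\[
\|Q_S\bm m\|^2=\|Q_S\bm m_S\|^2+2\bm\zeta^\top Q_S\bm m_S+\sum_i(1-(P_S)_{ii})\zeta_i^2-\sum_{i\ne j}(P_S)_{ij}\zeta_i\zeta_j.
\]
Apply \eqref{eq:HW} conditionally on $(\bX_{i,S})_{i\le n}$. The first two terms sum to at least $-Ct$, and the last sum is at most $C(\sqrt{tN}+t)$. The $\zeta_i^2$ are i.i.d.\ and bounded with mean $R(S)$, so Bernstein's inequality gives $\|\bm\zeta\|^2\ge nR(S)/2-Ct$ with probability at least $1-e^{-t}$. Together with \eqref{eq:emp}, this shows that outside an event of probability $9d^ke^{-t}$,
\[
nR(\hat S)\lesssim nq^{-2s}+\sqrt{tN}+t.
\]
Putting $t=k\log d+x$ and integrating over $x>0$ proves the risk bound. Finally take $q\asymp(n^2/\log d)^{1/(4s+k)}$ if $k<4s$, and the largest permitted $q$ otherwise. \qed

\section{Proofs of Proposition \ref{pp:mean} and Theorem \ref{thm:path}}\label{ap:path}

For $s\le1$ all pilots are taken to be zero, so that both cases can be treated together. For $s>1$ the pilots are bounded by a constant, by Lemma \ref{lm:gram}. Assumption \ref{as:design} gives, for $i\ne j$,
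\begin{equation}\label{eq:edge}
\frac1{BN}\le\P(i\sim_Sj\mid\bX_j)\le\frac BN.
\end{equation}

\subsection{Proof of Proposition \ref{pp:mean}}

Let $\bar g_S=\E[\hat g^1_S]=\E[\hat g_S^2]$ and $h_S(\bm x)=m(\bm x)-\bar g_S(\bm x_S)$. Define
\[
\bar D_S(i,j)=h_S(\bX_i)-h_S(\bX_j),\qquad\cE(S)=N\,\E\big[\one\{1\sim_S2\}\bar D_S(1,2)^2\big].
\]
The first factor in \eqref{eq:W} involves only $Y_j$, $Y_l$ and the first pilot sample. The second involves only $Y_i$, $Y_r$ and the second pilot sample. Hence they are independent given the covariates of the four observations. Writing $\one_{\mathrm{path}}$ for the indicator that $(1,2,3,4)$ is an alternating path, we get
\[
\E[W(S,T)]=N^3\,\E\big[\one_{\mathrm{path}}\,\bar D_S(2,3)\{\bar D_T(1,2)+\bar D_S(2,3)+\bar D_T(3,4)\}\big].
\]
Integrating out end points one at a time with \eqref{eq:edge} gives
\[
B^{-2}\cE(S)\le N^3\E[\one_{\mathrm{path}}\bar D_S(2,3)^2]\le B^2\cE(S),\qquad N^3\E[\one_{\mathrm{path}}\bar D_T(1,2)^2]\le B^2\cE(T),
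\]
and the last bound also holds for $\bar D_T(3,4)$. By the Cauchy--Schwarz inequality, each cross term is at most $B^2\sqrt{\cE(S)\cE(T)}$ in absolute value. Applying this to $W(S,T)$ and to $W(T,S)$,
\begin{equation}\label{eq:energy}
\E[\Delta(S,T)]\ge\frac{\cE(S)}{B^2}-4B^2\sqrt{\cE(S)\cE(T)}-B^2\cE(T)\ge\frac{\cE(S)}{2B^2}-9B^6\cE(T).
\end{equation}

Summing over the cells $c$, for every $S$ we have
\[
\cE(S)=2N\sum_c\P(\bX_S\in c)^2\,\Var[h_S(\bX)\mid\bX_S\in c]\ge\frac2B\,\E\big[\Var[h_S(\bX)\mid\bX_S]\big]=\frac2BR(S).
\]
This step uses no smoothness of $\E[Y\mid\bX_S]$ and no accuracy of the pilot for $S$.

By \eqref{eq:energy}, it remains to show that $\cE(S^*)\lesssim b_n^2$. It is enough that $g-\bar g_{S^*}$ oscillates by $O(b_n)$ on each cell. For $s\le1$ this is Assumption \ref{as:smooth}. For $s>1$, fix a coarse cell and let $g_0$ be the Taylor polynomial of $g$ of degree $\ell$ at its center. On that cell, $|g-g_0|\lesssim q_0^{-s}$, $\|\nabla(g-g_0)\|\lesssim q_0^{1-s}$ and $|g_0|\lesssim1$. When the cell is regular, least squares reproduces $g_0$. By Lemma \ref{lm:gram}, the polynomial $\bar g_{S^*}-g_0$ therefore has rescaled coefficients of size $O(q_0^{-s}+n^{-2})=O(q_0^{-s})$. Hence $\|\nabla(g-\bar g_{S^*})\|\lesssim q_0^{1-s}$ on the coarse cell. Each fine cell lies in one coarse cell and has diameter $\sqrt k/q$, which completes the proof. \qed

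\subsection{Proof of Theorem \ref{thm:path}}

Let $Z=\max_{S\in\cS}|\Delta(S,S^*)-\E[\Delta(S,S^*)]|$. By Proposition \ref{pp:mean}, the definition of $\hat S$ and the antisymmetry of $\Delta$,
\[
B^{-3}R(\hat S)-Cb_n^2-Z\le\Delta(\hat S,S^*)\le\max_T\Delta(S^*,T)=-\min_T\Delta(T,S^*)\le Cb_n^2+Z.
\]
Thus $R(\hat S)\lesssim b_n^2+Z$.

Put $\Lambda=n^4/N^3$. In both cases $q$ is chosen so that $b_n^2\asymp\sqrt{\log d/\Lambda}$, and in particular $\Lambda\ge n^c$. The ratio $\log N/\log n$ tends to $4k/(4s+3k)$ in case (1) and to $(4k+4-4s)/(4+3k)$ in case (2). Both limits exceed $1$ because $k>4s$. Hence $N\ge Bn$ and $\Lambda\le n^{1-c}$.

Let $p=2\lceil\log d\rceil$. Lemma \ref{lm:moment}, applied conditionally on the pilots, gives
\[
\big\|W(S,T)-\E[W(S,T)\mid\text{pilots}]\big\|_{L_p}\lesssim\sqrt{p/\Lambda}.
\]
For $s>1$ we must also control the conditional mean. It is the integral of a bounded kernel against the measure $N^3\one_{\mathrm{path}}\,dP^{\otimes4}$, whose one-point marginals are at most $B^3P$. Changing one pilot observation alters the pilots for $S$ and $T$ on at most two coarse cells each. It therefore changes the conditional mean by $O(q_0^{-k})$. By McDiarmid's inequality, the conditional mean is within
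\[
C\sqrt{pn}\,q_0^{-k}\lesssim\sqrt{p/n}\,(\log n)^2\lesssim\sqrt{p/\Lambda}
\]
of its expectation in $L_p$. Consequently $\E[Z]\lesssim d^{k/p}\sqrt{p/\Lambda}\lesssim b_n^2$, and $\E[R(\hat S)]\lesssim b_n^2$. Substituting the values of $q$ and $q_0$ gives the two rates. \qed

\section{A Family of Dependent Designs}\label{ap:design}

Both lower bounds for $k>4s$ use one construction, which turns a discrete model into a member of $\cP$. Fix a prime $q$ and integers $M\ge2$ and $G\ge2$ with $kG\le\min\{d,q\}$. The sets $I_b=\{(b-1)k+1,\ldots,bk\}$, $1\le b\le G$, are called \emph{groups}. A \emph{block} is a polynomial $z$ of degree less than $k$ over $\mathbb F_q$. There are $N=q^k$ blocks.

Let $|\cdot|$ be the $\ell_1$ norm if $k=2$ and the Euclidean norm otherwise. On $[-\frac12,\frac12]^k$ let $\psi(t)=\chi(|t|)$, where $\chi$ is smooth, equals $1$ on $[0,\frac18]$, decreases strictly on $[\frac18,\frac14]$ and vanishes afterwards. Then $\psi$ is smooth if $k\ne2$. If $k=2$ it is Lipschitz, which suffices because then $s<1/2$.

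For each block $z$, let $\nu_z$ be a law on $\mathbb Z_M^G$ whose one-dimensional marginal probabilities lie in $[\frac1{2M},\frac2M]$. Generate $\bX$ as follows.
\begin{enumerate}
\item[(i)] Draw a uniform block $z$, and then \emph{labels} $(a_1,\ldots,a_G)\sim\nu_z$.
\item[(ii)] Given these, draw independent $w_1,\ldots,w_G\in\mathbb Z_M^k$, with $w_b$ uniform among the vectors whose coordinates sum to $a_b$.
\item[(iii)] Independently, draw a \emph{level} $\xi$ with the law of $\psi(t)$, for $t$ uniform. Given $\xi$, draw $t_1,\ldots,t_G$ independently from the law of $t$ given $\psi(t)=\xi$.
\item[(iv)] For $j=(b-1)k+i\in I_b$, identifying residues with their least nonnegative representatives, set
\[
X_j=\frac{z(j)}q+\frac{w_{bi}+\frac12+t_{bi}}{qM}.
\]
The remaining covariates are independent and uniform.
\end{enumerate}
Given a group $b$ and functions $\mu_z:\mathbb Z_M\to[-1,1]$, let $Y\in\{-1,1\}$ have mean
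\begin{equation}\label{eq:response}
\rho\,\xi\,\mu_z(a_b),\qquad\rho=c_1(qM)^{-s}\le\tfrac12,
\end{equation}
conditionally on all of these variables.

\begin{lemma}\label{lm:design}
There is $B_0(k)$ such that, if $B\ge B_0(k)$ and $c_1$ is small enough in terms of $(k,s,H)$, this law belongs to $\cP$ with $S^*=I_b$. Moreover, for all $S\in\cS\setminus\{I_b\}$,
\begin{equation}\label{eq:gap}
R(S)\ge\rho^2\,\E[\xi^2]\,\min_{b'\ne b}\E\big[\Var[\mu_z(a_b)\mid z,a_{b'}]\big].
\end{equation}
\end{lemma}

\begin{proof}
The values of $z$ at any $k$ distinct points are independent and uniform, and they determine $z$. Hence $\bX_{I_b}$ determines $z$, $a_b$ and $\xi=\psi(t_b)$. As a function of $\bX_{I_b}$, the mean \eqref{eq:response} is a sum of rescaled copies of $\psi$, of height at most $\rho$, one in the interior of each cube of side $1/(qM)$. This gives Assumption \ref{as:smooth} for small $c_1$.

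The density of any group $\bX_{I_{b'}}$ is $M$ times a marginal probability of $\nu_z$, so it lies in $[\frac12,2]$. Now let $S\in\cS$ not be a group. It contains a proper part of each group. The coordinates of the $w$'s that enter $\bX_S$ are then jointly uniform, and independent of the block, the labels and the variables in (iii). It suffices to bound the joint density of the coordinates of the $t$'s that enter $\bX_S$.

On $\{\xi=1\}$ and on $\{\xi=0\}$ the $t$'s are independent and uniform on fixed sets of positive volume, so these events contribute a bounded density. On $\{\xi=0\}$, which has probability at least $\frac12$, every proper marginal of each $t_{b'}$ has density at least $\frac12$. This gives the lower bound $2^{-k-1}$. On the remaining event the $t$'s are independent and uniform on a sphere whose radius $r\in(\frac18,\frac14)$ has a bounded density. If $k=2$, a single coordinate is uniform on $[-r,r]$. If $k\ge3$, any $j<k$ coordinates have density proportional to $r^{-j}(1-|x|^2/r^2)^{(k-j-2)/2}$ on $\{|x|<r\}$. This is bounded for $j\le k-2$. The case $j=k-1$ occurs for at most one group, and then the integral over $r$ is bounded uniformly in $x$. If $k=1$ there is nothing to check. This proves Assumption \ref{as:design}, with a constant depending only on $k$.

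Finally, $R(S)\ge\E[\Var[m(\bX)\mid\bX_S,z,\xi]]$. Given $(z,\xi)$, the vector $\bX_S$ is independent of the labels if $S$ is not a group, and depends on them only through $a_{b'}$ if $S=I_{b'}$. This gives \eqref{eq:gap}.
\end{proof}

The randomization that produces $\bX$ from $(z,\xi,a_1,\ldots,a_G)$ does not depend on $(\nu_z,\mu_z)$, and it acts independently on the different groups.

\section{Proof of Theorem \ref{thm:barrier}}\label{ap:barrier}

Fix an integer $J\ge2$ with $2s/(kJ)\le\varepsilon$. Take $G=2$ and a prime $q$ with $N=q^k\ge9n^{1+1/J}$ and $N\asymp n^{1+1/J}$. The event $\Omega$ that no block contains more than $J$ observations has probability at least $1-n^{J+1}/N^J\ge8/9$.

\subsection*{Step 1: A sufficient group and an indistinguishable proxy}

We match moments in the manner of lower bounds for support size estimation \cite{RRSS}. Choose distinct rationals $x_1,\ldots,x_J\in[1,2]$ and solve the Vandermonde system $\sum_i\gamma_ix_i^e=\one\{e=1\}$, $1\le e\le J$. Multiply the solution by a large positive integer that clears its denominators. Its positive and negative parts are then the multiplicities of two nonempty multisets $\cU,\cV\subset[1,2]$ with
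\begin{equation}\label{eq:power}
\sum_{x\in\cU}x^e=\sum_{x\in\cV}x^e\quad(2\le e\le J),\qquad\alpha:=\sum_{x\in\cU}x>\beta:=\sum_{x\in\cV}x\ge12J^2.
\end{equation}

We form two lists of $M=2(|\cU|+|\cV|)$ \emph{slots}. In both lists, each element $x$ of $\cU$ or $\cV$ gives two slots, each of probability $x/(2\alpha+2\beta)\in[\frac1{2M},\frac2M]$. Each slot has a \emph{mark}. In the \emph{strong} list, the two slots of an element of $\cU$ have marks $+1$ and $-1$, and the slots from $\cV$ have mark $0$. In the \emph{weak} list the roles of $\cU$ and $\cV$ are exchanged.

Draw a strong slot $u$ with these probabilities, and let $\sigma$ be its mark. Independently of $u$, set $\tau=\sigma$ with probability $\beta/\alpha$ and $\tau=0$ otherwise. Then draw $v$ among the weak slots of mark $\tau$, in proportion to their probabilities. The slot $v$ has the law prescribed by the weak list, and
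\begin{equation}\label{eq:garble}
\E[\sigma\mid v]=\tau,\qquad\E\big[\Var[\sigma\mid v]\big]=\frac{\alpha-\beta}{\alpha+\beta}.
\end{equation}

Under the first prior, each block receives independent uniform bijections $\Pi_z$ and $\Pi_z'$, from the strong and the weak slots respectively, to $\mathbb Z_M$. The labels are $a_1=\Pi_z(u)$ and $a_2=\Pi'_z(v)$. We take $b=1$ and $\mu_z(a_1)=\sigma$. The second prior is obtained by exchanging the two groups. By Lemma \ref{lm:design} and \eqref{eq:garble}, every law in the support of either prior belongs to $\cP$ and satisfies $R(S)\ge c_\varepsilon n^{-2s/k-\varepsilon}$ for all $S\ne S^*$. Let $\P_1$ and $\P_2$ be the two mixture laws of the sample.

Let $\cC$ consist of the seed and of $(z_i,\xi_i,Y_i)_{i\le n}$. We claim that, on $\Omega$, the joint law of $\cC$ and the labels of any one group is the same under $\P_1$ and $\P_2$. That group uses the strong list under one prior and the weak list under the other. By \eqref{eq:garble}, in both cases the mean of $Y$, given the level and that group's slot, is $\rho\xi$ times the mark of the slot.

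Condition on $(z_i,\xi_i)_{i\le n}$, which makes the blocks independent. Consider a block with $j\le J$ observations, and a list with probabilities $\pi_u$ and marks $\sigma_u$. The probability of labels $a^{(1)},\ldots,a^{(j)}$ and responses $y_1,\ldots,y_j$ is
\[
\frac1{M!}\sum_{\Pi}\prod_{i=1}^j\pi_{u_i}\frac{1+\rho\,\xi_iy_i\sigma_{u_i}}2,\qquad u_i=\Pi^{-1}(a^{(i)}).
\]
Expanding the product gives sums, over tuples of distinct slots, of products of monomials $\pi_u^e\sigma_u^f$. By inclusion and exclusion, the result is a polynomial in the power sums $\sum_u\pi_u^e\sigma_u^f$, with $1\le e\le J$ and $0\le f\le e$, whose coefficients do not depend on the list. These power sums agree for the two lists. For $f=0$ the lists have the same probabilities. For odd $f$ both sums vanish. For even $f\ge2$ we have $e\ge2$, and \eqref{eq:power} applies. This proves the claim.

\subsection*{Step 2: Weak conditional dependence}

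The maximal correlation of two random elements is the supremum of the correlation between square-integrable functions of them. We show that on $\Omega$, conditionally on $\cC$, the samples of $\bX_{I_1}$ and $\bX_{I_2}$ have maximal correlation at most $1/4$. By symmetry it suffices to work under $\P_1$. All expectations in this step are conditional on $\cC$.

Consider one block. Let $\bm a_1$ and $\bm a_2$ be the two label vectors of its observations, and let $\mathcal M$ be the collection of their marks $(\sigma_i,\tau_i)$. The responses depend on the slots only through the marks, so $\bm a_1$ and $\bm a_2$ are independent given $\mathcal M$. Given its mark, a slot takes any particular value with probability at most $2/\beta$. Hence the event $E$ that $\bm a_1$ has a repeated entry satisfies $\P(E\mid\mathcal M)\le J^2/\beta\le1/12$. Given $\mathcal M$ and $E^c$, the vector $\bm a_1$ is uniform over tuples of distinct labels.

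Let $f=f(\bm a_1)$ have mean zero, and put $f_0=\E[f\mid E^c]$, so that $f_0^2\le2\E[f^2]$. Then $\E[f\mid\mathcal M]-f_0=\E[(f-f_0)\one_E\mid\mathcal M]$. By the Cauchy--Schwarz inequality,
\[
\Var\big[\E[f\mid\mathcal M]\big]\le\tfrac1{12}\E[(f-f_0)^2]\le\tfrac14\Var[f].
\]
The same holds for any $f'=f'(\bm a_2)$. Therefore
\[
|\Cov[f,f']|=\big|\Cov\big[\E[f\mid\mathcal M],\E[f'\mid\mathcal M]\big]\big|\le\tfrac14\sqrt{\Var[f]\Var[f']}.
\]
The blocks are independent given $\cC$. For independent pairs, the maximal correlation between the vector of first components and the vector of second components is the largest of the individual maximal correlations \cite{Wit}. Randomizing the two sides independently does not increase it. This proves the bound.

\subsection*{Step 3: Comparing medians}

Fix a value of $\cC$ in $\Omega$. By Step 1, the conditional law of $\Psi_{I_b}$ is the same under $\P_1$ and $\P_2$, for $b=1,2$. Let $\theta_b$ be its smallest median. By Step 2, under either mixture, each of the events
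\[
\{\Psi_{I_1}\le\theta_1,\ \Psi_{I_2}\ge\theta_2\}\qquad\text{and}\qquad\{\Psi_{I_1}\ge\theta_1,\ \Psi_{I_2}\le\theta_2\}
\]
has conditional probability at least $\frac14-\frac14\cdot\frac14=\frac3{16}$. Without loss of generality, ties favor $I_1$ over $I_2$. If $\theta_1<\theta_2$, the first event forces $\hat S\ne I_1$. If $\theta_1\ge\theta_2$, the second forces $\hat S\ne I_2$. Since $\cC$ has the same law on $\Omega$ under both mixtures,
\[
\P_1(\hat S\ne I_1)+\P_2(\hat S\ne I_2)\ge\tfrac3{16}\cdot\tfrac89=\tfrac16.
\]
Hence some law in the support of one of the priors has $\P(\hat S\ne S^*)\ge1/12$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}

We construct $G\ge2$ priors on $\cP$, with $\log G\gtrsim\log d$. Under the $b$th prior, $S^*=I_b$ and all other sets have regret at least $c\delta_n$. Let $\P_b$ be the mixture law of the sample and the seed. It suffices to find a law $\P_0$ with
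\begin{equation}\label{eq:chi}
1+\chi^2(\P_b\,\|\,\P_0)\le G^{1/4}\qquad(1\le b\le G).
\end{equation}
Indeed, some $b$ has $\P_0(\hat S=I_b)\le1/G$, and the Cauchy--Schwarz inequality then gives $\P_b(\hat S=I_b)\le G^{-3/8}<4/5$.

\subsection{The case $k\le4s$}

Here the classical random sign construction suffices. Let $\bX$ be uniform, $G=\lfloor d/k\rfloor$, $q\asymp(n^2/\log d)^{1/(4s+k)}$ and $\rho=c_1q^{-s}$. Fix a nonzero smooth function $\psi_0$ with values in $[0,1]$, supported in the interior of the unit cube. Under the $b$th prior, $Y\in\{-1,1\}$, and on each cell of $\bX_{I_b}$ the function $m$ is a rescaled copy of $\pm\rho\psi_0$, with independent uniform signs. For small $c_1$ these laws are in $\cP$. A set $S\ne I_b$ omits a coordinate of $I_b$. Conditioning on the cell and on all other coordinates shows that $R(S)\gtrsim\rho^2\asymp c_1^2\delta_n$.

Let $m=0$ under $\P_0$. With independent uniform signs $\omega_1,\ldots,\omega_N$,
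\[
1+\chi^2(\P_b\,\|\,\P_0)=\E\Big[\Big(1+\frac{\rho^2\|\psi_0\|_2^2}N\sum_{c=1}^N\omega_c\Big)^n\Big]\le\exp\Big(\frac{n^2\rho^4}{2N}\Big)\le\exp(Cc_1^4\log d).
\]
This gives \eqref{eq:chi} for small $c_1$.

\subsection{The case $k>4s$}

Use Appendix \ref{ap:design} with $M=2$, a prime $q\asymp(n^4/\log d)^{1/(4s+3k)}$ and $G=\lfloor\min\{d,q\}/k\rfloor$. Since $d\le n^A$, we have $\log G\gtrsim\log d$. Also $n/N\le1$.

Let $\pi_1$ take the values $\frac14,\frac12,\frac34$ with probabilities $\frac14,\frac12,\frac14$, and put $\pi_0=1-\pi_1$. Set $\zeta=-1$ if $\pi_1=\frac12$ and $\zeta=1$ otherwise. Then
\begin{equation}\label{eq:orth}
\E[\zeta]=\E[\zeta\pi_0]=\E[\zeta\pi_1]=0.
\end{equation}
With $\gamma_{00}=\gamma_{11}=3$, $\gamma_{01}=\gamma_{10}=4$ and a small absolute constant $\theta>0$, define the $2\times2$ matrix
\[
\Sigma_{aa'}=\frac14+\theta\,\frac{\zeta\,\gamma_{aa'}}{\pi_a\pi_{a'}},\qquad a,a'\in\{0,1\}.
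\]
The quantity $\Sigma_{00}-2\Sigma_{01}+\Sigma_{11}$ equals $8\theta$ if $\pi_1=\frac12$ and $32\theta/3$ otherwise. Thus $\det\Sigma\ge2\theta-O(\theta^2)$. For small $\theta$, the matrix $\Sigma$ is positive definite with diagonal entries at most $\frac12$.

Write $\Sigma=FF^\top$, and rotate $F$ so that the second entry of $(1,-1)F$ is zero. Put $(\mu(0),\mu(1))^\top=F\omega$, where $\omega$ is an independent uniform element of $\{-1,1\}^2$. Given $\pi_1$, the vector $\mu$ is symmetric with second moment matrix $\Sigma$. Every realization satisfies
\begin{equation}\label{eq:mu}
|\mu(a)|\le\sqrt{2\Sigma_{aa}}\le1,\qquad(\mu(0)-\mu(1))^2\ge8\theta.
\end{equation}

For each block and each group draw an independent copy of $\pi_1$. Under $\nu_z$, the labels are independent Bernoulli variables with these parameters. Under the $b$th prior, $\mu_z$ is generated as above from the parameter of group $b$, independently across blocks. By \eqref{eq:gap} and \eqref{eq:mu}, every $S\ne I_b$ has regret at least a constant times $\rho^2\asymp c_1^2\delta_n$. Under $\P_0$ the design is generated in the same way, but $\mu_z$ is the constant $\pm\frac12$, with independent uniform signs.

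It suffices to bound the divergence when the blocks, levels, labels and responses are observed. Condition on the blocks and levels, which makes the blocks independent. Under both $\P_b$ and $\P_0$, the labels of the other groups are independent of the rest and have the same law, so they can be dropped.

In a block with $j\le3$ observations, the $\P_b$-probability of labels $a^{(1)},\ldots,a^{(j)}$ and responses $y_1,\ldots,y_j$ is
\[
2^{-j}\,\E\Big[\prod_{i=1}^j\pi_{a^{(i)}}\cdot\Big(1+\rho^2\sum_{i<l}y_iy_l\,\xi_i\xi_l\,\Sigma_{a^{(i)}a^{(l)}}\Big)\Big],
\]
because the odd moments of $\mu$ vanish. Under $\P_0$ the entries of $\Sigma$ are replaced by $\frac14$. In each term of the difference, two of the factors $\pi_{a^{(i)}}$ cancel and at most one remains. The difference is therefore zero, by \eqref{eq:orth}.

In a block with $j\ge4$ observations, the labels still have the same law under both measures. Given the labels, the density of the responses with respect to the uniform law is an average of $\prod_i(1+\rho y_i\xi_i\mu(a^{(i)}))$ over a symmetric $\mu$. It is at least $2^{-j}$ and within $2^j\rho^2$ of $1$. So the divergence in this block is at most $4\cdot8^j\rho^4$.

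Let $n_z$ be the number of observations in block $z$. Multinomial counts are negatively associated \cite{JP}, so the mean of a product of nonnegative increasing functions of distinct counts is at most the product of the means. Since $\P(n_z=j)\le(n/N)^j/j!$,
\[
1+\chi^2(\P_b\,\|\,\P_0)\le\prod_z\E\big[1+4\rho^48^{n_z}\one\{n_z\ge4\}\big]\le\exp\Big(C\rho^4\frac{n^4}{N^3}\Big)\le\exp(C'c_1^4\log d).
\]
This gives \eqref{eq:chi} for small $c_1$. \qed

\section{Technical Lemmas}

Let $\phi$ be the vector of an orthonormal basis of the polynomials of degree at most $\ell$ in $L_2([0,1]^k)$, with first entry $1$. For a cell $c$ of a grid with $N$ cells, let $\phi_c$ be $\phi$ composed with the affine map from $c$ onto $[0,1]^k$, and zero outside $c$.

\begin{lemma}\label{lm:gram}
Call $c$ \emph{regular} for $S$ if the eigenvalues of $\Gamma=\frac Nn\sum_i\phi_c(\bX_{i,S})\phi_c(\bX_{i,S})^\top$ lie in $[\frac1{2B},2B]$. If Assumption \ref{as:design} holds and $N\le n/(\log n)^2$, then with probability at least $1-n^{-2}$ all cells are regular for all $S\in\cS$. On a regular cell, all leverages are at most $CN/n$, and the least squares coefficients of any values $y_i$ have norm at most $2B\max_i|y_i|$.
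\end{lemma}

\begin{proof}
The eigenvalues of $\E[\Gamma]$ lie in $[1/B,B]$. Each entry of $\Gamma$ is a sum of independent terms bounded by $CN/n$, with total variance at most $CN/n$. By Bernstein's inequality, a cell is irregular with probability at most $Ce^{-cn/N}\le Ce^{-c(\log n)^2}$. There are at most $d^kN$ cells to consider, which gives the first claim. The leverage of observation $i$ is $\frac Nn\phi_c(\bX_{i,S})^\top\Gamma^{-1}\phi_c(\bX_{i,S})\le CN/n$. The coefficient vector $\bm v$ satisfies $\|\bm v\|^2\le2B\,\bm v^\top\Gamma\bm v\le2B\,\Gamma_{11}\max_iy_i^2$, and $\Gamma_{11}\le2B$.
\end{proof}

\begin{lemma}\label{lm:moment}
Suppose Assumption \ref{as:design} holds and $N\ge Bn$, and let $\Lambda=n^4/N^3$. Let $f$ be a function of four observations with $|f|\le\one_{\mathrm{path}}$. Let $U=\sum_{\bm i}(f_{\bm i}-\E[f_{\bm i}])$, where the sum is over ordered $4$-tuples of distinct indices. Then $\|U\|_{L_p}\lesssim\sqrt{p\Lambda}$ for every even $p\ge2$ with $p^{31}\le\Lambda$.
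\end{lemma}

\begin{proof}
Expand $\E[U^p]$ as a sum over sequences of $p$ tuples, and join two tuples if they share an index. Each expectation factorizes over the connected components, and it vanishes if some component is a single tuple. Hence
\begin{equation}\label{eq:partition}
\E[U^p]\le\sum_{\mathcal Q}\prod_{L\in\mathcal Q}\kappa_{|L|},\qquad\kappa_b=\sum_{(\bm i_1,\ldots,\bm i_b)\text{ connected}}\E\Big[\prod_{a=1}^b\big|f_{\bm i_a}-\E[f_{\bm i_a}]\big|\Big],
\end{equation}
where $\mathcal Q$ runs over the partitions of $[p]$ with no singletons.

Put $\vartheta=B/N\le1/n$. Each factor in $\kappa_b$ is at most $\one_{\mathrm{path}}+\vartheta^3$. If $t\le3$ of its four observations are integrated out while the others are fixed, the result is at most $2\vartheta^t$. To see this, root the path at a fixed observation and apply \eqref{eq:edge}, starting from the leaves.

A connected sequence can be reordered so that each tuple meets an earlier one, at the cost of a factor $b!$. Now integrate from the last tuple to the first. A tuple with $t\le3$ new indices can be chosen in at most $\binom4tn^t(4b)^{4-t}$ ways. So each tuple after the first contributes a factor of at most $32(4b)^4$, and the first contributes at most $2n^4\vartheta^3=2B^3\Lambda$. Therefore $\kappa_b\le(Cb^5)^b\Lambda$. For $3\le b\le p$ we have $b^{5b}\le p^{15(b-2)}\le(\Lambda/p)^{(b-2)/2}$. It follows that
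\[
\kappa_b\le p\,x^{-b}\quad(2\le b\le p),\qquad\text{where }x=c\sqrt{p/\Lambda}.
\]
The sum in \eqref{eq:partition} is $p!$ times the coefficient of $y^p$ in $\exp(\sum_{b=2}^p\kappa_by^b/b!)$. All coefficients are nonnegative, so evaluating at $y=x$ gives
\[
\E[U^p]\le p!\,x^{-p}e^{p}\le\big(C\sqrt{p\Lambda}\big)^p.\qedhere
\]
\end{proof}

\end{document}
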